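# A short proof of strong convergence of explicit iterative algorithms for a class of variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract:** Yang and He proved strong convergence of an explicit algorithm for Lipschitzian, strongly monotone variational inequalities over the nonempty common fixed point set of finitely many nonexpansive mappings of a Hilbert space. Their step sizes tend to zero and have divergent sum, and their relaxation parameters stay in a compact subset of $(0,1)$. We give a short, self-contained proof of this theorem in its general form, which includes a sufficiently small Lipschitzian viscosity term. The proof consists of one estimate and one weak limit. It needs no preliminary bound on the iterates, no auxiliary iteration and no convergence lemma for real sequences.

**Key–Words:** Variational inequalities, Hybrid steepest-descent method, Nonexpansive mappings, Common fixed points, Strong convergence

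## 1 Introduction

Consider nonexpansive self-mappings $T_1,\dots,T_N$ of a real Hilbert space $H$ with
$$C:=\bigcap_{i=1}^N Fix(T_i)\neq\emptyset .$$
Throughout, $g:H\to H$ is $L$-Lipschitzian, and $F:H\to H$ is $\kappa$-Lipschitzian and $\eta$-strongly monotone, with $\kappa,\eta>0$. The last condition means that $\langle Fx-Fy,x-y\rangle\ge\eta\|x-y\|^2$ for all $x,y$. Given $\mu>0$ and $\gamma\ge0$, we seek $x^*\in C$ such that
$$\langle(\mu F-\gamma g)x^*,\,x-x^*\rangle\ge0,\quad\forall x\in C. \tag{1}$$

Yamada [1] treated the case $\gamma=0$ by the hybrid steepest-descent method, which avoids projecting onto $C$. For a single mapping, Tian [2] combined it with Moudafi's viscosity method [3]. The algorithm studied here starts at any $x_0\in H$ and sets
$$x_{n+1}=\lambda_n\gamma g(x_n)+(I-\lambda_n\mu F)T_N^n\cdots T_1^nx_n,\qquad T_i^n=(1-\beta_n^i)I+\beta_n^iT_i. \tag{2}$$
Zhou and Wang [4] proved its convergence for $\gamma=0$, assuming (i)–(iii) below and $\beta_{n+1}^i-\beta_n^i\to0$. Yang and He removed the last assumption and added the term $g$.

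**Theorem 1** ([5, Theorems 11–13]) *Let $0<\mu<2\eta/\kappa^2$ and $\gamma L<\tau:=\mu(\eta-\mu\kappa^2/2)$. Suppose that $(\lambda_n),(\beta_n^i)\subset(0,1)$ satisfy*

*(i) $\lambda_n\to0$;*

*(ii) $\sum_n\lambda_n=\infty$;*

*(iii) $0<\beta_*\le\beta_n^i\le\beta^*<1$ for some constants $\beta_*,\beta^*$ and all $i,n$.*

*Then (1) has exactly one solution $x^*$, and the sequence (2) converges to $x^*$ in norm.*

This is Theorem 13 of [5]. The case $\gamma=0$ is Theorem 11 there, and the case of a contraction $g$ is Theorem 12.

The proof in [5] first takes $\gamma=0$. It bounds the iterates, derives two recursive inequalities, transfers the residuals of the $T_i$ to the point $x_n$, and applies a lemma of He and Yang [6] on real sequences. The term $g$ is then handled by an auxiliary iteration and Xu's lemma [7].

Several other approaches to such theorems are known. The lemmas of Maingé [8] and Saejung and Yotkaew [9] serve the same purpose as that of [6], and a recent relative is used in $\mathbb R^d$ in [10]. Hirstoaga [11] and Aoyama and Kohsaka [12] give general results for families of quasi-nonexpansive mappings. Aoyama and Kimura [13], using a technique of Suzuki, reduce the hybrid method to Halpern's iteration, whose convergence must be supplied separately.

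The closest method, and the shortest one I know, comes from work on split fixed point problems. (I recall it from [14], but have not rechecked that attribution or traced its first use.) One writes
$$s_{n+1}\le(1-c\lambda_n)s_n+\lambda_n\delta_n,\qquad s_n=\|x_n-x^*\|^2,$$
and keeps the squared residuals, divided by $\lambda_n$, inside $\delta_n$. One then proves that the iterates are bounded, shows that $\limsup\delta_n$ is finite, determines its sign along a subsequence attaining it, and applies Xu's lemma.

We borrow the division by $\lambda_n$, but replace those four steps by a single claim: for every $\varepsilon>0$, eventually
$$s_{n+1}-\varepsilon\le(1-c\lambda_n)(s_n-\varepsilon).$$
Here $c$ is only *half* of the available contraction rate. Because of the unused half, the iterates at which the claim fails are automatically bounded. The same inequality makes their residuals vanish and makes any weak cluster point violate (1). This treats all $N$ and the term $g$ at once.

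Section 2 proves the elementary facts that we use. Section 3 proves Theorem 1. Section 4 weakens its hypotheses and recovers the other convergence theorems of [5].

## 2 Preliminaries

We write $\to$ for norm convergence and $\rightharpoonup$ for weak convergence. Only the following textbook results are used without proof:

- Banach's contraction principle.
- Bounded sequences in $H$ have weakly convergent subsequences, and weakly convergent sequences are bounded.
- The projection $P_K$ onto a nonempty closed convex set $K$ is nonexpansive, and $u=P_Kz$ exactly when $u\in K$ and $\langle z-u,x-u\rangle\le0$ for all $x\in K$.

The two lemmas below are classical, and neither involves the iteration.

**Lemma 2** *Let $T:H\to H$ be nonexpansive and put $R=I-T$.*

*(a) If $T0=0$ and $\beta\in[0,1]$, then $\|u-\beta Ru\|^2\le\|u\|^2-\beta(1-\beta)\|Ru\|^2$ for all $u\in H$.*

*(b) If $u_n\rightharpoonup p$ and $Ru_n\to0$, then $Tp=p$.*

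*(c) $Fix(T)$ is closed and convex.*

**Proof:** Expanding $\|(u-p)-(Ru-Rp)\|^2\le\|u-p\|^2$ gives
$$\|Ru-Rp\|^2\le2\langle Ru-Rp,\,u-p\rangle. \tag{3}$$
For (a), expand $\|u-\beta Ru\|^2$ and use (3) with $p=0$. For (b), put $u=u_n$ in (3) and pass to the limit to get $\|Rp\|^2\le0$. For (c), observe that $Rp=0$ if and only if $\|Ru\|^2\le2\langle Ru,u-p\rangle$ for all $u$: necessity is (3), and sufficiency follows by taking $u=p$. Each of these inequalities defines a closed convex set of points $p$. □

**Lemma 3** *Let $\tau$ be any number with $\gamma L<\tau<\mu\eta$.*

*(a) For all sufficiently small $\lambda>0$, the mapping $I-\lambda\mu F$ is $(1-\tau\lambda)$-Lipschitzian.*

*(b) Problem (1) has exactly one solution.*

**Proof:** If $A$ is $k$-Lipschitzian and $m$-strongly monotone, expanding the square gives
$$\|(I-\lambda A)x-(I-\lambda A)y\|^2\le(1-2\lambda m+\lambda^2k^2)\|x-y\|^2 .$$
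For $A=\mu F$ we have $m=\mu\eta>\tau$, so the factor is at most $(1-\tau\lambda)^2$ for small $\lambda$. This proves (a).

For $A=\mu F-\gamma g$ we can take $m=\mu\eta-\gamma L>0$. The set $C$ is closed and convex by Lemma 2(c), and $P_C(I-\lambda A)$ is a contraction for small $\lambda$. Its fixed points are exactly the solutions of (1), which proves (b). □

## 3 Iterative Algorithms

**Proof of Theorem 1:** Let $x^*$ be the solution given by Lemma 3(b). We may assume $x^*=0$, after replacing $x_n$, $T_i$, $F$, $g$ by $x_n-x^*$, $T_i(\cdot+x^*)-x^*$, $F(\cdot+x^*)$, $g(\cdot+x^*)$. Put
$$v=\gamma g(0)-\mu F(0),\qquad c=\tfrac12(\tau-\gamma L)>0 .$$
Then (1) says that $\langle v,p\rangle\le0$ for all $p\in C$. By (i), we may discard finitely many terms so that $\tau\lambda_n\le\frac12$ and Lemma 3(a) applies to every $\lambda_n$.

*The estimate.* Name the intermediate points and residuals of the $n$th step:
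$$u_n^0=x_n,\qquad r_n^i=(I-T_i)u_n^{i-1},\qquad u_n^i=T_i^nu_n^{i-1}=u_n^{i-1}-\beta_n^ir_n^i\quad(1\le i\le N).$$
Applying Lemma 2(a) $N$ times gives
$$\|u_n^N\|^2\le\|x_n\|^2-D_n,\qquad D_n:=\sum_{i=1}^N\beta_n^i(1-\beta_n^i)\|r_n^i\|^2 .$$
Since $\lambda_nv=\lambda_n\gamma g(0)+(I-\lambda_n\mu F)(0)$, formula (2) and Lemma 3(a) give
$$\|x_{n+1}-\lambda_nv\|\le\gamma L\lambda_n\|x_n\|+(1-\tau\lambda_n)\|u_n^N\|. \tag{4}$$
The two coefficients sum to $1-2c\lambda_n\le1$, and the second is at least $\frac12$. As $(as+bt)^2\le as^2+bt^2$ whenever $a,b\ge0$ and $a+b\le1$, we obtain
$$\|x_{n+1}-\lambda_nv\|^2\le(1-2c\lambda_n)\|x_n\|^2-\tfrac12D_n. \tag{5}$$

*The claim.* Fix $\varepsilon>0$. We show that, for all $n$ from some index $m$ on,
$$\|x_{n+1}\|^2-\varepsilon\le(1-c\lambda_n)\big(\|x_n\|^2-\varepsilon\big). \tag{6}$$
This suffices. Indeed, $\prod_{n\ge m}(1-c\lambda_n)=0$ by (ii), so iterating (6) gives $\limsup\|x_n\|^2\le\varepsilon$, and $\varepsilon$ is arbitrary.

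Suppose that (6) fails for all $n$ in an infinite set $J$. Subtract (5) from the negation of (6), use $\|x_{n+1}\|^2-\|x_{n+1}-\lambda_nv\|^2\le2\lambda_n\langle v,x_{n+1}\rangle$, and divide by $\lambda_n$. The result is
$$c\varepsilon+c\|x_n\|^2+\frac{D_n}{2\lambda_n}<2\langle v,x_{n+1}\rangle,\qquad n\in J. \tag{7}$$
By (5), the right side is at most $2\|v\|(\|x_n\|+\|v\|)$. The left side is quadratic in $\|x_n\|$, so $\|x_n\|$ is bounded on $J$, and hence so is $D_n/\lambda_n$. By (i) and (iii), $r_n^i\to0$ along $J$ for every $i$.

Pass to an infinite subset of $J$ along which $x_n\rightharpoonup p$. Along it, $u_n^i\rightharpoonup p$ for every $i$, because $u_n^i-u_n^{i-1}=-\beta_n^ir_n^i\to0$. Lemma 2(b), applied to $T_i$ and $u_n^{i-1}$, gives $T_ip=p$. Thus $p\in C$. Also $x_{n+1}\rightharpoonup p$, because
$$x_{n+1}-u_n^N=\lambda_n\big(\gamma g(x_n)-\mu Fu_n^N\big)$$
and $F,g$ are bounded on bounded sets. Taking the limit in (7) now yields
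$$0<c\varepsilon\le2\langle v,p\rangle\le0,$$
a contradiction. □

## 4 Extensions

Nothing in this section is needed for Theorem 1. We first record weaker hypotheses under which the same proof works.

**Theorem 4** *Let $\mu>0$ and $\gamma\ge0$ satisfy $\gamma L<\mu\eta$. Let $(\lambda_n),(\beta_n^i)\subset(0,1)$ satisfy $\sum_n\lambda_n=\infty$ and*
$$\frac{\lambda_n}{\beta_n^i(1-\beta_n^i)}\to0,\qquad i=1,\dots,N. \tag{8}$$
*Then the sequence (2) converges in norm to the unique solution of (1).*

**Proof:** Use any $\tau\in(\gamma L,\mu\eta)$ in Section 3. Condition (8) implies (i). Condition (iii) served only to deduce $r_n^i\to0$ from the boundedness of $D_n/\lambda_n$, and (8) gives this as well. □

Next comes Tian's theorem [2], in the form of [5, Theorem 10]. Here there is no relaxation, and the residual is controlled by the classical estimate on successive iterates (compare [7]).

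**Theorem 5** *Let $N=1$, $T=T_1$ and $\beta_n^1=1$ for all $n$. Let $\mu,\gamma$ be as in Theorem 1. Suppose that $(\lambda_n)\subset(0,1)$ satisfies (i), (ii), and either $\sum_n|\lambda_{n+1}-\lambda_n|<\infty$ or $\lambda_n/\lambda_{n+1}\to1$. Then the sequence (2) converges in norm to the unique solution of (1).*

**Proof:** Keep the normalizations of Section 3. That proof applies, with $D_n=0$, once we know that $r_n^1=x_n-Tx_n\to0$. By (4),
$$\|x_{n+1}\|\le(1-2c\lambda_n)\|x_n\|+\lambda_n\|v\|\le\max\{\|x_n\|,\|v\|/(2c)\}.$$
Hence $M:=\sup_n\|\gamma g(x_n)-\mu FTx_n\|$ is finite. The mapping $\lambda_n\gamma g+(I-\lambda_n\mu F)T$ is $(1-2c\lambda_n)$-Lipschitzian. Comparing its values at $x_n$ and $x_{n-1}$ shows that $a_n:=\|x_{n+1}-x_n\|$ satisfies
$$a_n\le(1-2c\lambda_n)a_{n-1}+M|\lambda_n-\lambda_{n-1}|.$$
For $\varepsilon>0$ put $e_n=\max\{0,\,M|\lambda_n-\lambda_{n-1}|-2c\varepsilon\lambda_n\}$. Either hypothesis makes $(e_n)$ summable, and
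$$a_n-\varepsilon\le(1-2c\lambda_n)(a_{n-1}-\varepsilon)+e_n .$$
Iterating and using (ii) gives $\limsup a_n\le\varepsilon+\sum_{k>m}e_k$ for every $m$. Thus $a_n\to0$, and $\|x_n-Tx_n\|\le a_n+M\lambda_n\to0$. □

Finally, let $S:H\to H$ be a $k$-strict pseudo-contraction with $0\le k<1$. This means that $\|Sx-Sy\|^2\le\|x-y\|^2+k\|d\|^2$ for all $x,y$, where $d=(I-S)x-(I-S)y$. For $\theta\in[k,1)$, the mapping $T=\theta I+(1-\theta)S$ has the same fixed points as $S$, and
$$\|Tx-Ty\|^2=\theta\|x-y\|^2+(1-\theta)\|Sx-Sy\|^2-\theta(1-\theta)\|d\|^2\le\|x-y\|^2 .$$
With this substitution, which is the one made in [5], Theorems 1 and 5 also give Theorems 14–16 of that paper.
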